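# Phantom Taps in the Steady State of the EG± Algorithm

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The EG± algorithm maintains a total weight $U$, chosen to exceed the $\ell_1$ norm of the target. This paper asks what becomes of the surplus $\Delta$ when the target is sparse and the filter is long. The question is answered at steady state, as the learning rate $\eta$ tends to zero. The input vectors are assumed independent and sub-Gaussian with a well conditioned correlation matrix, and the noise is Gaussian with variance $\sigma^2$. No upper limit is placed on the filter length $k$.**

**For fixed $\Delta$, the surplus cancels between the positive and negative weights if $k\eta\to0$. If $k\eta\to\infty$ it does not cancel, and the $\ell_1$ error tends to $\Delta$. The surplus then collects on spurious taps whose number is of order $\Delta/(\eta\sigma^2)$, however long the filter is. The transition between these regimes is found in closed form, together with the distribution of the largest spurious tap. When $\Delta$ is proportional to $\eta$ and $k\to\infty$, the spurious taps follow a Poisson–Dirichlet law. None of these limits depends on the distribution of the input.**

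*Keywords*—**Exponentiated gradient, Sparse adaptive filter, Steady-state distribution, Hyperbolic distribution, Poisson–Dirichlet distribution.**

## I. Introduction

Multiplicative updates are attractive when a long filter has to learn a target with few nonzero taps. The standard example is the EG± algorithm of Kivinen and Warmuth [1]. Hill and Williamson [2] related its steady-state mean squared error (MSE) to its learning rate and compared it with gradient descent (GD) for echo cancellation. The present paper determines how the error is distributed among the taps.

At trial $t$ the algorithm receives $\mathbf x_t\in\mathbb R^k$, predicts $\mathbf w_t\cdot\mathbf x_t$ and observes $y_t=\mathbf u\cdot\mathbf x_t+n_t$. In the parameterisation of [2], the weight vector is $\mathbf w=\mathbf w^+-\mathbf w^-$, where

$$w_j^\pm=U\frac{e^{\pm z_j}}{2\sum_{i=1}^k\cosh z_i},\qquad \mathbf z_{t+1}=\mathbf z_t+2\eta(y_t-\mathbf w_t\cdot\mathbf x_t)\mathbf x_t. \tag{1}$$

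The $2k$ weights always sum to $U$. Representing the target takes only $\|\mathbf u\|_1$ of this, which leaves a *surplus*

$$\Delta=U-\|\mathbf u\|_1>0 .$$

Let $S=\{j:u_j\ne0\}$, and call the other taps *idle*. The surplus may be stored harmlessly, with $w_j^+\approx w_j^-$ on idle taps. It may also appear in $\mathbf w$ as *phantom taps*, which represent echoes that are not there. The MSE does not distinguish these possibilities.

The following model is used throughout.

*Assumption A:* The pairs $(\mathbf x_t,n_t)$ are independent and identically distributed. The noise $n_t$ is $N(0,\sigma^2)$, with $\sigma>0$, and is independent of $\mathbf x_t$. For a constant $M$ and every unit vector $\mathbf q$,

$$\mathrm E(\mathbf q\cdot\mathbf x_t)^2\ge M^{-2},\qquad \mathrm E\exp\big((\mathbf q\cdot\mathbf x_t)^2/M^2\big)\le2 .$$

Thus $R=\mathrm E[\mathbf x_t\mathbf x_t^T]$ need not be diagonal. In all limits $\sigma$ and $M$ are fixed, but the input distribution may vary with $k$.

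For fixed $k$, the theory of stochastic approximation gives Gaussian limits as $\eta\to0$ [3], [4]. Later work gives moment expansions [5] and approximations to trajectories of dual averaging [6]. The covariance found by linearisation in [2] is $\eta\sigma^2J$, where $J$ is the Jacobian of $\mathbf z\mapsto\mathbf w$; see also [7]. Results for high dimensions, such as [1] and [8], bound the loss but do not give the distribution of the weights. In continuous time, Hofbauer and Imhof [9] found Dirichlet stationary laws for certain replicator diffusions of fixed dimension.

We know of no earlier limit law for the steady state of (1) in which $k$ grows. It is shown here that the Gaussian description fails once $k$ is of order $\Delta/(\eta\sigma^2)$, and the law that replaces it is found for all larger $k$.

## II. Reparameterisation of the Surplus

Under assumption A the recursion (1) has a unique stationary distribution (lemma 1 in the appendix). From here on $\mathbf z$ has that distribution and $\mathbf v=\mathbf w-\mathbf u$.

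Idle taps are best measured in units of $\eta\sigma^2$. Put

$$\beta=\frac1{\eta\sigma^2},\qquad \theta=\beta\Delta,\qquad \Lambda=\frac{\beta U}{\sum_i\cosh z_i},$$

$$a_j=\beta(w_j^++w_j^-)=\Lambda\cosh z_j,\qquad b_j=\beta w_j=\Lambda\sinh z_j .$$

Here $a_j$ is the weight held by tap $j$, and $b_j$ is the part of it that is visible in the filter. They satisfy

$$a_j=\sqrt{\Lambda^2+b_j^2},\qquad \sum_{j=1}^k a_j=\beta U,\qquad \Lambda\le\frac{\beta U}k. \tag{2}$$

The error $\mathbf v$ is the gradient of the convex function

$$D(\mathbf z)=U\log\sum_i\cosh z_i-\mathbf u\cdot\mathbf z .$$

Given the input, an update is therefore a Langevin step along $\mathbf x_t$ for the density proportional to $e^{-\beta D}$. This suggests the form of the answer but does not prove it. In a long filter $D$ is almost flat in most directions, so estimates that rely on a rate of return to equilibrium deteriorate with $k$.

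The proof uses time reversal instead. A stationary update and its reverse are shown to be within Hellinger distance $O(\eta^{3/2})$, uniformly in $k$. This yields an approximate integration by parts formula for the true steady state, from which all three theorems follow.

The use of entropy production in place of mixing is borrowed from hydrodynamic limits [10]. The reversal error is the logarithm of the Metropolis ratio for a Langevin step [11]. Identifying a law by integration by parts is Stein's idea [12].

## III. Tap Distribution / Learning Rate Relationships

Let $K_0$ and $K_1$ be the modified Bessel functions of the second kind. For $\lambda>0$,

$$\int_0^\infty e^{-\sqrt{\lambda^2+b^2}}\,db=\lambda K_1(\lambda),\qquad \int_0^\infty \frac{e^{-\sqrt{\lambda^2+b^2}}}{\sqrt{\lambda^2+b^2}}\,db=K_0(\lambda).$$

The ratio $\lambda K_1/K_0$ increases from $0$ to $\infty$, its derivative being $\lambda(K_1^2-K_0^2)/K_0^2>0$. Each $\kappa\in(0,\infty)$ therefore determines $\lambda$ and $c$ through

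$$\frac{K_0(\lambda)}{\lambda K_1(\lambda)}=\kappa,\qquad c=\lambda K_1(\lambda). \tag{3}$$

For $\kappa=\infty$ put $\lambda=0$ and $c=1$. The proofs of the theorems below are in the appendix.

*Theorem 1:* Let assumption A hold, with $U$ and $\Delta$ fixed. Let $\eta\to0$, with $k$ and $\mathbf u$ varying so that

$$\eta|S|\to0,\qquad \frac{k\eta\sigma^2}{\Delta}\to\kappa\in(0,\infty].$$

For $y>0$ let $I_y$ be the set of idle taps with $|w_j|>y\eta\sigma^2$. Then, in probability,

$$\frac1\Delta\sum_{j\in I_y}(w_j^++w_j^-)\to\frac1c\int_y^\infty e^{-\sqrt{\lambda^2+b^2}}\,db, \tag{4}$$

$$\frac{|I_y|}{\theta}\to\frac1c\int_y^\infty\frac{e^{-\sqrt{\lambda^2+b^2}}}{\sqrt{\lambda^2+b^2}}\,db, \tag{5}$$

$$\|\mathbf w-\mathbf u\|_1\to\frac{e^{-\lambda}}c\,\Delta. \tag{6}$$

The density in (4) is one half of the hyperbolic distribution [13]. It is nearly Gaussian for small $\kappa$ and is exponential for $\kappa=\infty$. In the latter case (6) says that all of the surplus appears in the filter. At the other extreme, lemma 3 gives $\mathrm E\|\mathbf w-\mathbf u\|_1\le C\sqrt{k\eta}$, so none of it appears when $k\eta\to0$.

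The largest phantom tap decides whether true taps can be told from false ones.

*Theorem 2:* Under the hypotheses of theorem 1, for every real $y$,

$$\Pr\Big(\max_{j\notin S}|w_j|\le\eta\sigma^2(\log\theta-\log\log\theta+y)\Big)\to\exp(-e^{-y}/c).$$

The formula for EG± in [2] is derived for $U\approx\|\mathbf u\|_1$. When the surplus is of order $\eta$, there are too few phantom taps for a law of large numbers, and the limit is random.

*Theorem 3:* Let assumption A hold. Let $\mathbf u$ be a fixed nonzero vector padded with zeros to length $k$, and let $U=\|\mathbf u\|_1+\theta\eta\sigma^2$ with $\theta>0$ fixed. Let $\eta\to0$ and $k\to\infty$, at any relative rate. Arrange the numbers $|w_j|/(\eta\sigma^2)$, $j\notin S$, in decreasing order. This sequence converges in distribution, in $\ell_1$, to the ranked points of a Poisson process on $(0,\infty)$ with intensity $\theta b^{-1}e^{-b}\,db$.

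These points are the jumps of a gamma process. Their sum has the Gamma$(\theta)$ distribution, and their proportions have Kingman's Poisson–Dirichlet distribution with parameter $\theta$ [14].

## IV. Numerical Consequences

The table evaluates (3) and (6). Its last row shows what is obtained by treating each idle tap as Gaussian with the linearised variance $\eta\sigma^2\Delta/k$.

| $\kappa$ | 0.095 | 0.41 | 0.70 | 2.46 | 4.72 | $\infty$ |
|---|---|---|---|---|---|---|
| $\lambda$ | 10 | 2 | 1 | 0.1 | 0.01 | 0 |
| Visible fraction $e^{-\lambda}/c$ | 0.24 | 0.48 | 0.61 | 0.92 | 0.99 | 1 |
| Gaussian value $\sqrt{2\kappa/\pi}$ | 0.25 | 0.51 | 0.67 | 1.25 | 1.73 | $\infty$ |

Such values of $\kappa$ do not require extreme parameters. The sparse experiment in [2] has $k=90$, $\sigma=0.5$ and $\|\mathbf u\|_1=6$. Its MSE formula gives $\eta\approx0.009$ at an excess MSE of 30%. Then $k\eta\sigma^2/\Delta$ exceeds one whenever $U$ is within 3% of $\|\mathbf u\|_1$.

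### A. Algorithm Comparison

With white Gaussian input, the steady-state error of GD is rotationally symmetric, so it is spread over all $k$ taps. The error of EG± is concentrated. For $\kappa=\infty$, taking $y=0.01$ in (4) and (5) shows that about $4\theta$ taps hold 99% of the surplus, whatever the value of $k$.

This error can be removed. By theorem 2, setting to zero all taps below $(1+\epsilon)\eta\sigma^2\log\theta$ deletes every phantom tap with probability tending to one. A threshold of $(1-\epsilon)\eta\sigma^2\log\theta$ does not. If $|S|\eta\log(1/\eta)\to0$, the $\ell_1$ error of the pruned copy of $\mathbf w$ tends to zero in probability. The threshold involves neither $k$ nor $R$.

## V. Conclusion

The fate of a fixed surplus in EG± is governed by the single number $k\eta\sigma^2/\Delta$. In a short filter the surplus cancels. In a long one it becomes a set of phantom taps whose number and sizes do not depend on the filter length.

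The results concern tap magnitudes at steady state, and do not bound the time taken to reach it. The proof uses both the Gaussian noise and the independence of successive inputs. Other noise distributions and tapped delay line inputs are not covered.

## APPENDIX

## I. INTEGRATION BY PARTS AT STEADY STATE

Write one update as $\mathbf z'=\mathbf z+s\mathbf x$, where $s=2\eta e$ and $e=n-\mathbf x\cdot\mathbf v$. Then $\mathrm E[s\mathbf x\mid\mathbf z]=-2\eta R\mathbf v$.

*Lemma 1:* For $\Delta>0$ and $\eta>0$ there is a unique stationary distribution. It has an almost everywhere positive density $\rho$.

*Proof:* By convexity,
$$\mathbf z\cdot\mathbf v\ge D(\mathbf z)-D(\mathbf 0)\ge\Delta\|\mathbf z\|_\infty-U\log 2k .$$
The conditional mean increment of $\mathbf z^TR^{-1}\mathbf z$ is $-4\eta\,\mathbf z\cdot\mathbf v$ plus a bounded term. The time-averaged laws are therefore tight. The chain is Feller, so a stationary law exists.

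Since $R$ is nonsingular, $k$ successive inputs are linearly independent with some probability $p>0$. Given such inputs, the state after $k$ steps has a positive density. Also, every update preserves absolute continuity. The singular mass $m$ of a stationary law thus satisfies $m\le(1-p)m$, so every stationary law is equivalent to Lebesgue measure. Distinct ergodic laws are mutually singular, which gives uniqueness. ∎

Below, $\eta$ is small. Constants $C$ may depend on $\sigma$, $M$, an upper bound for $U$, and any fixed parameters or test functions. They never depend on $k$, $\eta$ or a tap index.

The symbol $\Xi$ denotes a nonnegative random variable, changing from place to place, such that for each $r$
$$\mathrm E[\Xi^r\mid\mathbf z]\le C_r\quad\text{for all }\mathbf z\text{ and all }\eta\le\eta_r,$$
with the same uniformity. Products of such variables are of the same kind, by Hölder's inequality. So are convex combinations with weights depending on $\mathbf z$, by Minkowski's inequality.

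Put $\tilde{\mathbf x}=R^{-1}\mathbf x$. Since $\|\mathbf v\|_2\le2U$, assumption A gives
$$|s|\le\eta\Xi,\qquad |\mathbf x\cdot\mathbf q|+|\tilde{\mathbf x}\cdot\mathbf q|\le\|\mathbf q\|_2\,\Xi$$
for any $\mathbf q=\mathbf q(\mathbf z)$.

The *segment* is the set of points $\mathbf z+\tau\mathbf x$ with $|\tau|\le|s|$. Write $f\prec W$ if $f$ and its first two derivatives in $\tau$ are bounded on the segment by $W(\mathbf z)\Xi$. Such relations can be summed over taps, and any fixed number of them can be multiplied.

*Lemma 2:* Let $1\le N\le C\log(1/\eta)$.

(a) On the segment, $w_j^\pm$ changes by at most a factor $\Gamma_j$ in either direction, where $\Gamma_j^{CN}\le\Xi$. The first two derivatives of $\log w_j^\pm$ are bounded by $\Xi$. Hence $w_j^\pm\prec w_j^\pm$ and $a_j,b_j\prec a_j$.

(b) Suppose $\beta U/k\le C$, and let $h$ be smooth with $h'$ compactly supported. Then $h(b_j)\prec1$. If $h(0)=0$, then also $h(b_j)\prec a_j$.

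(c) Suppose $\bar\chi>0$, $|a\bar\chi'(a)|\le CN\bar\chi(a)$ and $|a^r\chi^{(r)}(a)|\le CN^r\bar\chi(a)$ for $r=0,1,2$. Then $\bar\chi(a_j)$ changes by at most a factor $\Xi$ on the segment, and $\chi(a_j)\prec N^2\bar\chi(a_j)$.

(d) Let $P$ be a sum of positive terms $P_i\prec N^2P_i$, each changing by at most a factor $\Xi$. Then $e^{-P}\prec N^4(1+P)^{-m}$ for each fixed $m\geq 0$.

*Proof:* (a) Put $p_i^\pm=w_i^\pm/U$ and $p_i=p_i^++p_i^-$. Moving by $\tau\mathbf x$ multiplies $w_j^\pm$ by
$$e^{\pm\tau x_j}\Big/\sum_{i,\pm}p_i^\pm e^{\pm\tau x_i}.$$
By Jensen's inequality one may take $\Gamma_j=e^{|sx_j|}\sum_ip_ie^{|sx_i|}$. The moment bound follows from Jensen's inequality again, since $|sx_i|\le\eta(e^2+x_i^2)$ and $N\eta\to0$. The two logarithmic derivatives are bounded by $|x_j|+\sum_ip_i\Gamma_i|x_i|$ and $\sum_ip_i\Gamma_ix_i^2$ respectively.

(b) By (a), the derivatives of $a_j$ and $b_j$ at a point of the segment are at most $\Xi$ times the value of $a_j$ there. By (2), that value is bounded wherever $h'$ or $h''$ is nonzero. The chain rule gives both claims.

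(c) The factor is at most $\Gamma_j^{CN}$, and the chain rule applies as in (b).

(d) Jensen's inequality shows that the sum is at least $P/\Xi$ throughout the segment, where we may take $\Xi\ge1$. So $e^{-P}$ and its two derivatives are at most $N^4(1+P)^2e^{-P/\Xi}\,\Xi$. Finally, $e^{-P/\Xi}\le C\,\Xi^{m+2}(1+P)^{-m-2}$. ∎

Let $\iota(\mathbf z,\mathbf x,s)=(\mathbf z+s\mathbf x,\mathbf x,-s)$ be the map that reverses an update. Call a function $B$ *odd* if $B\circ\iota=-B$.

*Lemma 3:* At steady state $\mathrm E\mathbf v=\mathbf 0$ and $\mathrm E\|\mathbf v\|_2^2\le C\eta$. Every square integrable odd function satisfies

$$|\mathrm EB|\le C\eta^{3/2}(\mathrm EB^2)^{1/2}. \tag{7}$$

*Proof:* Suppose $Y$ and $Y'$ have the same law and $(Y'-Y)^+$ is integrable. Then $\mathrm E(Y'-Y)=0$. To see this, truncate both variables to $[-m,m]$ and apply monotone convergence to the positive and negative parts of the difference. Applied to the coordinates of $\mathbf z$, this fact gives $\mathrm E\mathbf v=\mathbf 0$.

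Let $d(\tau)=D(\mathbf z+\tau\mathbf x)$, so that $d'=\sum_jx_j(w_j-u_j)$. By lemma 2(a), $|d''|$ and $|d'''|$ are at most $\Xi$ on the segment. Therefore
$$0=\mathrm E[d(s)-d(0)]=-2\eta\,\mathrm E[\mathbf v^TR\mathbf v]+O(\eta^2),$$
which gives the second claim.

With respect to $d\mathbf z\,\Pr(d\mathbf x)\,ds$, the triple $(\mathbf z,\mathbf x,s)$ has density
$$f\propto\rho(\mathbf z)\exp\Big(-\frac{(s+2\eta d'(0))^2}{8\eta^2\sigma^2}\Big).$$
The map $\iota$ preserves this reference measure, so $\bar f=f\circ\iota$ is also a probability density. Put $\mathcal H^2=\int(\sqrt f-\sqrt{\bar f})^2$. For odd $B$, the Cauchy–Schwarz inequality gives

$$|\mathrm EB|=\tfrac12\Big|\int B(f-\bar f)\Big|\le\mathcal H\,(\mathrm EB^2)^{1/2}. \tag{8}$$

With $Y=\log\rho+\beta D$, direct calculation gives $\log(\bar f/f)=Y(\mathbf z')-Y(\mathbf z)+\delta$, where
$$\delta=\beta\Big(s\,\frac{d'(0)+d'(s)}2-d(s)+d(0)\Big)+\frac{d'(0)^2-d'(s)^2}{2\sigma^2}.$$
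The function $\delta$ is odd. The bracket is the error of the trapezoidal rule, so it is at most $|s|^3\Xi$ in magnitude. Also $|d'(s)-d'(0)|\le|s|\Xi$ and $|d'(0)|\le\|\mathbf v\|_2\Xi$. Hence
$$|\delta|\le(\eta^2+\eta\|\mathbf v\|_2)\Xi,\qquad \mathrm E\delta^2\le C\eta^3 .$$

Since $\mathrm E[\bar f/f]=1$, the positive part of $Y(\mathbf z')-Y(\mathbf z)$ is integrable, so this difference has mean zero. Using $-\log r\ge2(1-\sqrt r)$ and then (8),
$$\mathcal H^2\le-\mathrm E\log(\bar f/f)=-\mathrm E\delta\le\mathcal H\,(\mathrm E\delta^2)^{1/2}.$$
Thus $\mathcal H\le C\eta^{3/2}$, and (8) gives (7). ∎

For a smooth vector field $\mathbf g(\mathbf z)$ define
$$\mathcal S\mathbf g=\sum_j\Big(\frac{\partial g_j}{\partial z_j}-\beta v_jg_j\Big).$$

*Lemma 4:* Suppose $g_j\prec W_j$, and that $W=\sum_jW_j$ is bounded. Then

$$|\mathrm E\,\mathcal S\mathbf g|\le C\sqrt\eta\,(\mathrm E\|\mathbf g\|_2^2)^{1/2}+C\eta\,(\mathrm EW^2)^{1/2}. \tag{9}$$

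*Proof:* The function $B=\tfrac12s\,\tilde{\mathbf x}\cdot(\mathbf g(\mathbf z)+\mathbf g(\mathbf z'))$ is odd. Taylor's formula gives
$$B=s\,\tilde{\mathbf x}\cdot\mathbf g+\tfrac12s^2\sum_j\tilde x_j\,\mathbf x\cdot\nabla g_j+O(\eta^3W\Xi).$$
We have $\mathrm E[s\tilde{\mathbf x}\mid\mathbf z]=-2\eta\mathbf v$, $\mathrm E[\tilde{\mathbf x}\mathbf x^T]=I$ and $\mathrm E[s^2\mid\mathbf z,\mathbf x]=4\eta^2(\sigma^2+(\mathbf x\cdot\mathbf v)^2)$. Hence
$$\mathrm EB=2\eta^2\sigma^2\,\mathrm E\,\mathcal S\mathbf g+O\big(\eta^2\,\mathrm E[(\eta+\|\mathbf v\|_2^2)W]\big).$$
Also $|B|\le(\eta\|\mathbf g\|_2+\eta^2W)\Xi$. Inequality (7) now proves (9) with the extra term $C\,\mathrm E[\|\mathbf v\|_2^2W]$ on the right.

Apply this weaker inequality to $\mathbf g=\|\mathbf v\|_2^2\mathbf v$. Since $v_j\prec|u_j|+w_j^++w_j^-$, one may take $W\le C$, and $\mathrm E\|\mathbf g\|_2^2\le C\eta$. So $|\mathrm E\,\mathcal S\mathbf g|\le C\eta$. Here
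$$\mathcal S\mathbf g=\|\mathbf v\|_2^2\,\mathrm{Tr}(J)+2\mathbf v^TJ\mathbf v-\beta\|\mathbf v\|_2^4,$$
where $J=\nabla^2D$ is positive semidefinite with trace at most $U$. It follows that $\mathrm E\|\mathbf v\|_2^4\le C\eta^2$. For any field the extra term is therefore at most $C\eta(\mathrm EW^2)^{1/2}$. ∎

The fields used below are functions of $\mathbf z$ and $\Lambda$. Let $\partial_j$ denote differentiation in $z_j$ with $\Lambda$ held fixed, so that $\partial_ja_j=b_j$ and $\partial_jb_j=a_j$. Let $\mathcal D=\Lambda\,\partial/\partial\Lambda$. The full derivative in $z_j$ is $\partial_j-(b_j/\beta U)\mathcal D$. For a field that vanishes on $S$, therefore,

$$\mathcal S\mathbf g=\sum_{j\notin S}(\partial_j-b_j)g_j-\frac1{\beta U}\sum_{j\notin S}b_j\,\mathcal Dg_j. \tag{10}$$

From now on, sums are over idle taps and fields vanish on $S$, unless stated otherwise.

## II. THE PROOF OF THEOREM 1

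Here $\beta U/\theta$ is constant, and $\Lambda\le\beta U/k\le C$. Consider the random measure
$$\mu=\theta^{-1}\sum_ja_j\delta_{|b_j|}$$
on $[0,\infty)$. Since $0\le a_j-|b_j|\le\Lambda$, the weight held by $S$ differs from $\|\mathbf u\|_1$ by at most $|S|^{1/2}\|\mathbf v\|_2+|S|\Lambda/\beta$. By lemma 3 the mass of $\mu$ therefore tends to one in probability. Further,
$$\mathrm E\int b\,d\mu\le\theta^{-1}\big(\beta^2\mathrm E\|\mathbf v\|_2^2+C\beta U\big)\le C .$$
Thus the pairs $(\Lambda,\mu)$ are tight.

Let $h$ be smooth and compactly supported, with $h(-b)=-h(b)$. Put
$$Y=\theta^{-1}\sum_j\big(a_jh'(b_j)-b_jh(b_j)\big),\qquad g_j=\theta^{-1}h(b_j)Y .$$
By lemma 2, $Y\prec1$ and $g_j\prec a_j/\theta$. So $W$ and $\|\mathbf g\|_2$ are at most $C$. Moreover $|\partial_jY|$ and $|\mathcal Dg_j|$ are at most $C/\theta$. Equation (10) gives $\mathcal S\mathbf g=Y^2+O(1/\theta)$, and lemma 4 shows that $\mathrm EY^2\to0$.

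Take any subsequential limit $(\Lambda_*,\mu_*)$, and use the Skorokhod representation to make the convergence almost sure. The function $bh(b)/\sqrt{\Lambda^2+b^2}$ is jointly continuous, because $h(0)=0$. Using a countable dense family of test functions, we find that almost surely, for all $h$ as above,
$$\int\Big(h'(b)-\frac{b\,h(b)}{\sqrt{\Lambda_*^2+b^2}}\Big)d\mu_*(b)=0 .$$

Functions $h$ that vanish near zero show that $\mu_*$ has density proportional to $e^{-\sqrt{\Lambda_*^2+b^2}}$ on $(0,\infty)$. This part contributes zero to the integral for every $h$. Choosing $h'(0)\ne0$ then shows that $\mu_*$ has no atom at zero.

It remains to identify $\Lambda_*$. Counting the idle taps gives
$$\int\frac{d\mu(b)}{\sqrt{\Lambda^2+b^2}}=\frac{k-|S|}\theta\to\kappa .$$
Where $\Lambda_*>0$ the integrand is bounded, so $K_0(\Lambda_*)/(\Lambda_*K_1(\Lambda_*))=\kappa$. Where $\Lambda_*=0$, Fatou's lemma gives $\kappa\ge\int_0^\infty b^{-1}e^{-b}db=\infty$. In both cases $\Lambda_*=\lambda$.

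Hence $\Lambda\to\lambda$ and $\mu\to c^{-1}e^{-\sqrt{\lambda^2+b^2}}db$ in probability. This proves (4) and (5). Finally,
$$\sum_j|w_j|=\Delta\int\frac{b\,d\mu(b)}{\sqrt{\Lambda^2+b^2}}\to\frac{e^{-\lambda}}c\,\Delta,$$
since the integrand is bounded and the limit has no atom at zero. The $\ell_1$ error on $S$ is at most $|S|^{1/2}\|\mathbf v\|_2\to0$, which proves (6). ∎

## III. THE PROOF OF THEOREM 2

Define $L$ by $Le^L=\theta$, so that $L=\log\theta-\log\log\theta+o(1)$. Fix a smooth nondecreasing $h$ with $h(-b)=-h(b)$ and $h=1$ on $[1,\infty)$.

The first step is to control the large taps. Put
$$G(a)=\frac1{1+e^{(1-1/L)(L-a)}},\qquad T=\sum_ja_jG(a_j)\le\beta U .$$
For $a\ge0$, $G(a)$ is within a constant factor of $\min(1,e^{a-L})$, and $G-G'\ge G/L$. Since $a^r(1-G(a))\le CL^r$ for $r=1,2$, lemma 2(c) applies with $\chi=\bar\chi=G$ and $N=L$.

Suppose a field satisfies

$$|g_j|\le C|h(b_j)|G(a_j),\qquad |\mathcal Dg_j|\le CL\,G(a_j),\qquad g_j\prec L^6a_jG(a_j). \tag{11}$$

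Then $\|\mathbf g\|_2^2\le CT$ and $W=L^6T$. Using $T\le C/\eta$ in (9) and (10) gives

$$\Big|\mathrm E\sum_j(\partial_j-b_j)g_j\Big|\le CL^6\sqrt{\eta\,\mathrm ET}. \tag{12}$$

The field $g_j=h(b_j)G(a_j)$ satisfies (11), and
$$(\partial_j-b_j)g_j\le a_jh'(b_j)G(a_j)-L^{-1}b_jh(b_j)G(a_j).$$
Taps with $|b_j|\le1$ contribute at most $Ce^{-L}\beta U\le CL$ to $T$, and likewise to the sum of the first terms. For the other taps, $h'(b_j)=0$ and $b_jh(b_j)\ge a_j/C$. Thus
$$\mathrm ET\le CL^2+CL^7\sqrt{\eta\,\mathrm ET},$$
and so $\mathrm ET\le CL^2$. The right side of (12) therefore tends to zero.

The second step is to count taps near the level $L$. Fix $y_0$ and an integer $m\ge2$, and let
$$\phi(y)=\frac1{1+e^{-m(y-y_0)}},\qquad \chi(a)=\frac aL\,\phi(a-L),\qquad Z=\sum_j\chi(a_j).$$
For $t$ in a bounded subset of $[0,\infty)$ put
$$H(a)=\frac1L\int_0^\infty\phi(a+q-L)\,e^{-t\chi(a+q)}e^{-q}\,dq .$$
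Then $a(H-H')=\chi e^{-t\chi}$.

As with $G$, the functions $\phi(\cdot-L)$ and $\chi$ satisfy lemma 2(c) with $N=L$, each being its own majorant. Differentiating under the integral and using $\phi(y)\le C\min(1,e^{2y})$ gives $|a^rH^{(r)}(a)|\le CL^rG(a)$ for $r=0,1,2$. By lemma 2(b)–(d), the field
$$g_j=h(b_j)H(a_j)\,e^{-t(Z-\chi(a_j))}$$
satisfies (11), uniformly in $t$. Its last factor is unaffected by $\partial_j$. Hence (12) gives

$$\mathrm E\big[Z'e^{-tZ}\big]=\mathrm E\sum_ja_jh'(b_j)H(a_j)\,e^{-t(Z-\chi(a_j))}+o(1), \tag{13}$$

where $Z'=\sum_j\chi(a_j)\,b_jh(b_j)/a_j$.

Only bounded $a_j$ contribute to the right side of (13). For these, $\chi(a_j)=o(1)$ and
$$H(a_j)=\theta^{-1}e^{a_j}\big(I(t)+o(1)\big),\qquad I(t)=\int_{\mathbb R}\phi(y)e^{-t\phi(y)}e^{-y}dy .$$
The proof of theorem 1 shows that $\theta^{-1}\sum_ja_jh'(b_j)e^{a_j}\to1/c$ in probability, and this quantity is bounded. The right side of (13) is therefore $c^{-1}I(t)\,\mathrm Ee^{-tZ}+o(1)$.

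On the left side, taps with $a_j\le L/4$ contribute $O(\theta e^{-3L/2})=o(1)$ to $Z$. For the others, $1-C/L\le b_jh(b_j)/a_j\le1$. Hence $0\le Z-Z'\le o(1)(1+Z)$. Taking $t=0$ in (13) shows that $\mathrm EZ=O(1)$.

Thus $F(t)=\mathrm Ee^{-tZ}$ satisfies $F'=-c^{-1}IF+o(1)$, uniformly on bounded intervals. Since $F(0)=1$,

$$F(t)\to\exp\Big(-\frac1c\int_{\mathbb R}\big(1-e^{-t\phi(y)}\big)e^{-y}dy\Big). \tag{14}$$

As $m\to\infty$ the integral tends to $(1-e^{-t})e^{-y_0}$.

Let $X=\max_ja_j-L$. If $X>y_0$, then $Z\ge1/3$. If $X\le y_0-\epsilon$, then $Z$ is at most $2e^{-(m-2)\epsilon}$ times its value for $m=2$, which has bounded mean. Consequently
$$\Pr(X\le y_0-\epsilon)-Cte^{-(m-2)\epsilon}\le F(t)\le\Pr(X\le y_0)+e^{-t/3},$$
with $C$ independent of $m$ and $t$. Let $\eta\to0$, then $m\to\infty$, then $t\to\infty$. Since $y_0$ and $\epsilon$ are arbitrary, $\Pr(X\le y)\to\exp(-e^{-y}/c)$. Finally, $\max_ja_j-\max_j|b_j|\le\Lambda^2/\max_ja_j\to0$ in probability. ∎

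## IV. THE PROOF OF THEOREM 3

For $j\in S$ let $\epsilon_j$ be the sign of $u_j$. Put $P_r=\sum_{j\notin S}a_j^r$ and
$$A=\beta\Big(U-\sum_{j\in S}\epsilon_jw_j\Big)=P_1+\sum_{j\in S}\Lambda e^{-\epsilon_jz_j}.$$
Lemma 3 gives $\mathrm EA=\theta$. Hence $\Lambda\le A/(k-|S|)\to0$ in probability. It also gives $\mathbf v\to\mathbf 0$, so that $\epsilon_jz_j\ge0$ on $S$ with probability tending to one. Thus $A-P_1\to0$ in probability.

Pass to a subsequence along which $A$ and the ranked idle values $a_{(1)}\ge a_{(2)}\ge\cdots$ converge jointly in distribution, coordinate by coordinate. Since $a_{(j)}\le A/j$, the sums $P_r$ with $r\ge2$ converge to the power sums of the limiting sequence. Write $\mathrm E_*$ for expectation in the limit, where $P_1$ is read as $A$.

Fix $t>0$. By lemma 2(d), $e^{-tA}\prec(1+A)^{-m}$ for every $m$. Both fields below therefore have $W$ and $\|\mathbf g\|_2$ at most $C$, and lemma 4 gives $\mathrm E\,\mathcal S\mathbf g\to0$.

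First take $g_j=\epsilon_je^{-tA}$ on $S$, and $g_j=0$ elsewhere. Since $\mathcal DA=A$,
$$\mathcal S\mathbf g=e^{-tA}\Big(t(A-P_1)+tA\Big(1-\frac A{\beta U}\Big)+A-\theta\Big).$$
So $\mathrm E_*[((1+t)A-\theta)e^{-tA}]=0$ for all $t>0$. Solving this differential equation gives $\mathrm E_*e^{-tA}=(1+t)^{-\theta}$. The limit of $A$ is thus Gamma$(\theta)$.

Next let $\Pi=\prod_iP_{r_i}$ be any finite product with $r_i\ge1$, and let $\Pi_i$ omit its $i$th factor. For $r\ge1$ take $g_j=b_ja_j^{r-1}\Pi e^{-tA}$ on the idle taps. The last term of (10) is $O(\eta)$. The first is
$$e^{-tA}\sum_j\Big(\big(a_j^r+(r-1)b_j^2a_j^{r-2}\big)\Pi+\sum_ir_i\,b_j^2a_j^{r+r_i-2}\,\Pi_i-(1+t)b_j^2a_j^{r-1}\Pi\Big).$$
For $l\ge2$, the sum $\sum_jb_j^2a_j^{l-2}$ differs from $P_l$ by at most $\Lambda A^{l-1}$. Pass to the limit, and then let $t\to0$ using the gamma moments of $A$. The result is

$$\mathrm E_*[P_{r+1}\Pi]=r\,\mathrm E_*[P_r\Pi]+\sum_ir_i\,\mathrm E_*[P_{r+r_i}\Pi_i]. \tag{15}$$

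Give $P_r$ degree $r$. Each use of (15) lowers the total degree by one. Together with the moments of $A$, it therefore determines every mixed moment of the $P_r$.

The Poisson process in the theorem has a Gamma$(\theta)$ sum and also satisfies (15). Indeed, let $\Pi(b)$ be the product after a point is added at $b$. Mecke's formula and integration by parts give
$$\mathrm E[P_{r+1}\Pi]=\theta\int_0^\infty b^r\,\mathrm E\Pi(b)\,e^{-b}db=\theta\int_0^\infty\mathrm E\big[rb^{r-1}\Pi(b)+b^r\Pi'(b)\big]e^{-b}db .$$
By Mecke's formula again, this is the right side of (15).

These moments determine the law. Let $Q$ be a monomial in the bounded variables $P_r/A^r$. The moments $\mathrm E_*[A^lQ]$ are known for all sufficiently large $l$. Since $A$ is positive and has an exponential moment, they determine $\mathrm E_*[Q\mid A]$. This fixes the joint law of $A$ and the power sums, and hence of $A$ and the ranked sequence.

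Every subsequential limit is therefore the stated Poisson process, with $A$ equal to the sum of its points. No mass is lost in the limit, so the Skorokhod representation and Scheffé's lemma give convergence of $(a_{(j)})$ in $\ell_1$. The numbers $|b_j|$ have the same ordering and satisfy $a_j-\Lambda\le|b_j|\le a_j$, so they have the same limit in $\ell_1$. ∎

## REFERENCES

[1] Kivinen, J., Warmuth, M.K., "Exponentiated gradient versus gradient descent for linear predictors," *Information and Computation*, vol. 132, 1997.

[2] Hill, S.I., Williamson, R.C., "Convergence of exponentiated gradient algorithms," *IEEE Transactions on Signal Processing*, vol. 49, 2001.

[3] Kushner, H.J., Huang, H., "Asymptotic properties of stochastic approximations with constant coefficients," *SIAM Journal on Control and Optimization*, vol. 19, 1981.

[4] Pflug, G.Ch., "Stochastic minimization with constant step-size: asymptotic laws," *SIAM Journal on Control and Optimization*, vol. 24, 1986.

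[5] Dieuleveut, A., Durmus, A., Bach, F., "Bridging the gap between constant step size stochastic gradient descent and Markov chains," *Annals of Statistics*, vol. 48, 2020.

[6] Chao, S.-K., Cheng, G., "A generalization of regularized dual averaging and its dynamics," arXiv:1909.10072, 2019.

[7] Martin, R.K., Sethares, W.A., Williamson, R.C., Johnson, C.R. Jr., "Exploiting sparsity in adaptive filters," *IEEE Transactions on Signal Processing*, vol. 50, 2002.

[8] Warmuth, M.K., Kotłowski, W., Jones, M., Amid, E., "Noise misleads rotation invariant algorithms on sparse targets," arXiv:2403.02697, 2024.

[9] Hofbauer, J., Imhof, L.A., "Time averages, recurrence and transience in the stochastic replicator dynamics," *Annals of Applied Probability*, vol. 19, 2009.

[10] Guo, M.Z., Papanicolaou, G.C., Varadhan, S.R.S., "Nonlinear diffusion limit for a system with nearest neighbor interactions," *Communications in Mathematical Physics*, vol. 118, 1988.

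[11] Roberts, G.O., Tweedie, R.L., "Exponential convergence of Langevin distributions and their discrete approximations," *Bernoulli*, vol. 2, 1996.

[12] Stein, C., *Approximate Computation of Expectations*, Institute of Mathematical Statistics, 1986.

[13] Barndorff-Nielsen, O., "Exponentially decreasing distributions for the logarithm of particle size," *Proceedings of the Royal Society of London A*, vol. 353, 1977.

[14] Kingman, J.F.C., "Random discrete distributions," *Journal of the Royal Statistical Society B*, vol. 37, 1975.
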